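\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\wM}{\widehat M}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\tr}{tr}

\title{\bf Replica Fourier Transforms with any number of legs,\\
and inverting multi-replica matrices\\
uniformly in the number of breaking steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Replica Fourier Transform on a tree is extended from ultrametric matrices
with four replica indices to those with $2m$ indices, for every $m$ and every
number $R$ of symmetry breaking steps. We give explicit blocks, their
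multiplicities (for nonzero inner box sizes), the exact set of box sizes at
which the decomposition degenerates, and a Dyson equation that is solved in at
most $m+1$ rounds. For box sizes $0\le n=p_0\le\dots\le p_{R+1}=1$ and entries
bounded by one, we prove that the entries of the inverse are bounded by
$C_m\kappa^{m+1}$. Here $\kappa$ is the largest $\ell^\infty$ operator norm of
an inverse block, and $C_m$ depends on $m$ alone. The exponent is optimal. The
bound persists at $R=\infty$ for uniform limits of finite-step matrices.
\end{abstract}

\begin{center}{\bf R\'esum\'e}\end{center}
Nous \'etendons la transform\'ee de Fourier de r\'epliques aux matrices
ultram\'etriques \`a $2m$ indices. Pour $0\le n=p_0\le\dots\le p_{R+1}=1$, nous
majorons l'inverse d'une telle matrice \`a l'aide des inverses de ses blocs,
uniform\'ement en $R$ et avec l'exposant optimal $m+1$.

\bigskip\bigskip

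Fluctuations around a Parisi saddle point \cite{Parisi} are described by
matrices whose entries depend only on the overlaps of their replica indices.
With two indices, such a matrix is diagonalized by the transform of M\'ezard and
Parisi \cite{MP}. With four, it splits into Replicon blocks of size $1$ and
Longitudinal-Anomalous (LA) blocks of size $R+1$ \cite{TDK}. De Dominicis,
Carlucci and Temesv\'ari \cite{DCT} obtained these blocks, and the Dyson equation
for the inverse, from a Replica Fourier Transform (RFT) on a tree. Composite
fields, and the multi-overlaps of diluted models, call for the same analysis of
matrices $M^{\alpha_1\dots\alpha_m;\beta_1\dots\beta_m}$ with $m>2$.

The RFT has since been interpreted through finite groups and $p$-adic numbers
\cite{CD,PS,CrD}. The four-replica blocks have been derived from representation
theory by B\'antay and Zala \cite{BZ}, who point to higher rank and to
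$R\to\infty$ as further problems. Pimentel and De Dominicis \cite{PD} construct
an RFT basis for two-replica fields in which the vertices can also be written.
On the algebraic side, ultrametric matrices with $2m$ indices form a ramified
partition algebra in the sense of Martin and Elgamal \cite{ME}. For two levels
($R=1$) they construct its standard modules and prove generic semisimplicity.
The irreducible representations of the symmetry group of a tree are known
\cite{Sc}, and they have been interpolated to non-integer branching numbers by
Knop and Mori \cite{Knop,Mori}, following Deligne \cite{De}. Thus the existence
of a block decomposition at generic box sizes is not new. To invert a matrix in
the replica limit one also needs an explicit transform, and estimates that
survive at $n=0$ and $R=\infty$, where the inverse RFT divides by arbitrarily
small numbers.

We supply both, for all $m$. Section 1 fixes the meaning of replica sums, and
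section 2 defines the RFT with several legs. Section 3 gives the blocks, their
multiplicities and the exact degenerate box sizes (Theorems 1 and 2), and section
4 the Dyson equation (Theorem 3). The main result is in section 5: for
$0\le n=p_0\le\dots\le p_{R+1}=1$,
\[
 \|M^{-1}\|\le C_m\,\|M\|^m\Big(\max_S\|\wM_S^{-1}\|\Big)^{m+1},
\]
where $\|M\|$ is the largest modulus of an entry and the blocks $\wM_S$ carry the
$\ell^\infty$ operator norm (Theorems 4 and 5). This is a quantitative Wiener
lemma, of the kind studied for convolution algebras in \cite{Nik}. To our
knowledge it is new already for four-replica matrices.

\section{Replica sums on a tree}

Fix $m\ge1$ and $R\ge0$. The box sizes are $p_0=n,p_1,\dots,p_{R+1}=1$, and
$q_t=p_t/p_{t+1}$. We call $p$ {\it integral} if all the $q_t$ are integers,
sufficiently large in terms of $m$ and $R$. The replicas are then the vertices at
level $R+1$ of the Parisi tree, in which a vertex at level $t$ has $q_t$
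children. The integral $p$ are Zariski dense, so a rational identity proved for
them holds wherever its two sides are defined. We use this throughout.

\subsection{Shapes and gluings}

Trees are rooted and grow upwards. We write $v\le w$ if $v$ is $w$ or an ancestor
of $w$, $v^-$ for the parent of $v$, and $p_v,q_v$ for the parameters at the
level of $v$. In a tree $S$, the number of children of $v$ is $d_S(v)$, and
$\partial S$ is the set of {\it tips} (vertices without children). Subtrees
contain the ancestors of their vertices. Embeddings are injective and preserve
the root and the parent relation. A {\it shape} is a finite tree of height at
most $R+1$ with at most $m$ tips.

Let $X_S$ be the set of embeddings of $S$ in the Parisi tree. An embedding of a
subtree $D\subset W$ extends to $W$ in
\begin{equation}\label{ext}
 [W:D]=\prod_{v\in W}\ \prod_{i=d_D(v)}^{d_W(v)-1}(q_v-i)
\end{equation}
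ways, where $d_D(v)=0$ for $v\notin D$. In particular $|X_S|=[S:\mathrm{root}]$.
If all tips of $W$ outside $D$ are at level $R+1$, adding them one at a time
shows that (\ref{ext}) is a product of factors $p_t-ip_{t+1}$.

An $m$-tuple of replicas spans a shape $T$, with all tips at level $R+1$,
together with a labelling $\{1,\dots,m\}\to\partial T$ that is onto. Let $\cT$
contain one labelled shape of each type. The set of $m$-tuples is the disjoint
union of the $X_T$, $T\in\cT$. So $T$ records the direct overlaps.

A {\it gluing} $g$ of a shape $Z$ to $T$ is an embedding of a subtree
$\dom g\subset Z$ in $T$. The cross-overlaps of $x\in X_T$ and $z\in X_Z$ are
recorded by the gluing $g=x^{-1}z$. We call $(T,g)$ a {\it configuration}, and
let $\cF_Z$ be the space of complex functions of configurations, written $f(T,g)$
or $f(x,z)$. The ultrametric $2m$-replica matrices are the elements of
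\[
 \cA=\bigoplus_{U\in\cT}\cF_U ,
\]
and the part of $M$ in $\cF_U$ is its {\it column} $U$.

\subsection{Products}

Let $W$ be a subtree of the Parisi tree. If a function of a replica $\gamma$
depends only on the last vertex $v\in W$ on the path to $\gamma$, the usual count
of boxes gives
\begin{equation}\label{sum}
 \sum_\gamma F(\gamma)=\sum_{v\in W}
 \Big(p_v-\sum_{w\in W:\,w^-=v}p_w\Big)F(v).
\end{equation}
For arbitrary complex $p_0,\dots,p_R$ we define
$(Mf)(x,z)=\sum_yM(x,y)f(y,z)$ by applying (\ref{sum}) to the $m$ replicas of $y$
in turn. We start from $W=x(T)\cup z(Z)$, that is, from the tree $T\cup_gZ$
obtained by identifying $v$ with $g(v)$, and add to $W$ the path of each new
replica. The result is polynomial in $p$. Hence $\cA$ is an associative algebra
with unit for every $p$, including $n=0$, and each $\cF_Z$ is an $\cA$-module.

For a subtree $Y\subset Z$ put $(\tau^Yf)(T,g)=f(T,g|_Y)$, and put
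$\tau^\emptyset=0$. These are commuting projections. The image of $\tau^Y$ is the
submodule $\cF_Y\subset\cF_Z$ of functions that depend only on $z|_Y$. Write
$\tau_v$ for the projection that removes $v$ and all its descendants. For
$H\subset\partial Z$, the operator
\[
 \nabla_H=\prod_{\ell\in H}(1-\tau_\ell)
\]
projects onto
\[
 \cD(Z,H)=\{f\in\cF_Z:\ f(T,g)=0\text{ unless }H\subset\dom g\}.
\]
Its kernel $\sum_{\ell\in H}\cF_{Z\setminus\ell}$ is a submodule. Therefore
\begin{equation}\label{rep}
 M_{Z,H}\,f=\nabla_HMf
\end{equation}
defines a representation of $\cA$ on $\cD(Z,H)$.

\section{RFT with several legs}

\subsection{Components}

Choose a cutoff $c\in\{0,\dots,R+1\}$. Vertices at levels $t\ge c$ are {\it high},
and the others are {\it low}. Only the high part of a tree will be transformed.
The choice $c=0$ corresponds to \cite{DCT}, while $c=1$ is suited to $n=0$.

In this section $H$ denotes an antichain of high vertices of a shape $Z$,
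nonempty if $c=0$. Thus $|H|\le m$. Let $Z_H$ consist of $H$, its ancestors and
all low vertices of $Z$. Put $\cD_H=\cD(Z_H,H)\subset\cF_Z$. Then
\begin{equation}\label{comp}
 \cF_Z=\bigoplus_H\cD_H,\qquad f=\sum_Hf_H,\qquad f_H=\nabla_H\tau^{Z_H}f .
\end{equation}
This is M\"obius inversion on the subtrees containing the low vertices, which are
exactly the $Z_H$. Indeed, the coefficient of $\tau^Yf$ in $\sum_Hf_H$ is the sum
of $(-1)^{|J|}$ over the sets $J$ of minimal vertices of $Z\setminus Y$, and it
vanishes unless $Y=Z$. Also, if $f\in\cD_{H'}$ and $H\neq H'$, then $f_H=0$:
either $H'\not\subset Z_H$ and $\tau^{Z_H}f=0$, or $H\not\subset Z_{H'}$ and
$\nabla_Hf=0$.

\subsection{Kernels}

Assume now that $p_t\ne0$ for $t\ge c$, and put $p^H=\prod_{\ell\in H}p_\ell$.
Write $H'\succeq H$ if $H'$ is obtained by replacing each $\ell\in H$ by one
vertex $\ell'\ge\ell$. For $\phi\in\cD_{H'}$ let $\sigma_H\phi\in\cD_H$ be the
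function whose value at $(T,g)$ is the sum of $\phi(T,g')$ over the gluings $g'$
of $Z_{H'}$ with $g'|_{Z_H}=g$. The {\it RFT} of $f\in\cF_Z$ is the family of
kernels
\begin{equation}\label{RFT}
 K_H[f]=\sum_{H'\succeq H}p^{H'}\,\sigma_Hf_{H'}\ \in\ \cD_H .
\end{equation}
The elements of $H$ are its {\it legs}.

To invert (\ref{RFT}), fix a configuration $(T,g)$ of $Z_H$ with
$H\subset\dom g$. For $\ell\in H$ let $\Omega_\ell$ be the tree of pairs $(v,w)$
at equal levels, with $v\ge\ell$ in $Z$ and $w\ge g(\ell)$ in $T$. The terms
$(H',g')$ of (\ref{RFT}) are the points of $\prod_\ell\Omega_\ell$. The value
$f_{H'}(T,g')$ is the backward difference of $f$ in all the variables, where a
step back from the root of $\Omega_\ell$ deletes $\ell$ from the gluing. So
(\ref{RFT}) is a tensor product of one-leg transforms, each with an evident
inverse:
\begin{equation}\label{oneleg}
 \widehat A_v=\sum_{w\ge v}p_w(A_w-A_{w^-}),\qquad
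 A_v-A_{v^-}=\frac1{p_v}\Big(\widehat A_v-\sum_{w^-=v}\widehat A_w\Big).
\end{equation}
It follows that
\begin{equation}\label{inv0}
 p^Hf_H=\sum_{H'}(-1)^{|H'\setminus H|}\,\sigma_HK_{H'}[f],
\end{equation}
where $H'$ is obtained from $H$ by replacing some of the legs by one child each.

Call $\ell\in H$ {\it free} if it has a high parent which has no other descendant
in $H$. Let $\fr H$ be the set of free legs. For $I\subset\fr H$, let $H_I$ be
obtained by replacing the legs in $I$ by their parents. Collecting terms in
(\ref{comp}) and (\ref{inv0}) gives the {\it inverse RFT}
\begin{equation}\label{inv}
 f=\sum_He_H\,K_H[f],\qquad
 e_H\phi=\sum_{I\subset\fr H}\frac{(-1)^{|I|}}{p^{H_I}}\,\sigma_{H_I}\phi .
\end{equation}
Two observations will be used.
\begin{itemize}
\item[(i)] A leg that is not free lies at level $c$ or has a sibling in $Z$. The
set $Z^*$ of such vertices has at most $3m$ elements, whatever $R$ is.
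\item[(ii)] Take $c=0$ and a four-replica matrix of \cite{DCT}, with direct
overlaps $r,s$. If $|H|=2$, then $r=s$, both $\Omega_\ell$ are paths, and $K_H$
is the Replicon kernel. If $H$ is one vertex at level $k$, then $\Omega_\ell$
branches whenever $Z$ or $T$ does. This produces the effective boxes
$p_t^{(r,s)}\in\{p_t,2p_t,4p_t\}$ of \cite{DCT}, and $K_H$ is $p_k/p_k^{(r,s)}$
times the LA kernel.
\end{itemize}

\section{Eigenvalue equations}

\subsection{Blocks and multiplicities}

The sectors are labelled by the shapes $S$, up to isomorphism. Put
\[
 \Delta_S=\cD(S,\partial S),\qquad \wM_S=M_{S,\partial S}.
\]
The rows and columns of the {\it block} $\wM_S$ are the pairs $(T,a)$ with
$T\in\cT$ and $a:S\to T$ an embedding. The group $\Aut S$ permutes these pairs
freely and commutes with $\wM_S$. For an irreducible representation $\rho$ of
$\Aut S$, let $\wM_{S,\rho}$ be the operator induced on the invariants
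$(\Delta_S\otimes\rho)^{\Aut S}$.

\begin{theorem}
(i) For all complex $p_0,\dots,p_R$,
\begin{equation}\label{block}
 \wM_S(T,a;U,b)=\sum_{J\subset\partial S}(-1)^{|J|}
 \sum_{g:\ gb=a|_{S\setminus J}}[\,T\cup_gU:T\cup b(S)\,]\;M(T,g),
\end{equation}
where $g$ runs over gluings of $U$ to $T$ and $gb$ is the composite of partial
maps. The coefficients are polynomials in $p$. The matrix $M$ is invertible in
$\cA$ if and only if every $\wM_S$ is invertible.

(ii) For integral $p$, a change of basis independent of $M$ turns $M$ into the
direct sum of the $\wM_{S,\rho}$, with multiplicities
\begin{equation}\label{mult}
 \mu(S,\rho)=\frac1{|\Aut S|}\sum_{J\subset\partial S}|X_{S\setminus J}|
 \sum_{\substack{\pi\in\Aut S\\ \pi=1\text{ on }S\setminus J}}
 (-1)^{\mathrm{cyc}(\pi|_J)}\tr\rho(\pi).
\end{equation}
Here $\mathrm{cyc}$ counts cycles, fixed points included, and $|X_\emptyset|=0$.
The identity $\tr M=\sum\mu(S,\rho)\tr\wM_{S,\rho}$ holds whenever
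$p_1\cdots p_R\neq0$, the left side being $\sum_T|X_T|M(T,\mathrm{id}_T)$.
\end{theorem}

\begin{proof}
(i) The basis vector $(U,b)$ of $\Delta_S$ is the indicator of $y\in X_U$,
$yb=z$. Apply $M$ and then $\nabla_{\partial S}$. The term $J$ is evaluated at a
pair with $x^{-1}z=a|_{S\setminus J}$. A tuple $y$ with $yb=z$ and $x^{-1}y=g$
exists only if $gb=x^{-1}z$, and such tuples are the extensions of $(x,z)$ from
$T\cup b(S)$ to $T\cup_gU$. This proves (\ref{block}).

By (\ref{comp}) with $c=0$, which does not involve $p$, we have
$\cA=\bigoplus_U\bigoplus_{S\subset U}\Delta_S$. Since $M\Delta_S\subset\cF_S$,
left multiplication by $M$ is block triangular, with the $\wM_S$ on the diagonal.
Every shape occurs, and the criterion follows.

(ii) Let $\cH_S$ be the space of functions on $X_S$ whose sum over the position
of any one non-root tip vanishes. This is the orthogonal complement of the
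functions coming from proper subtrees. By induction, for any shape $Z$,
\begin{equation}\label{harm}
 \mathbb C[X_Z]=\sum_{S\subset Z}\cH_S .
\end{equation}
We claim that the sum is direct. Use the uniform probability on $X_Z$, and take
$h\in\cH_S$, $h'\in\cH_{S'}$ with $S\not\subset S'$. Choose a tip $\ell$ of $S$
outside $S'$, and fix the positions of the other vertices of $S\cup S'$. The sum
of $h$ over the available positions of $\ell$ is minus its sum over the positions
of the siblings of $\ell$ in $S'\setminus S$. There are at most $m$ such terms,
each distributed as $h$. Hence
\[
 |\langle h,h'\rangle|\le\frac{m}{\min_tq_t-m}\,\|h\|_2\|h'\|_2 ,
\]
and the claim holds once the $q_t$ are large.

For $f\in\cF_S$ and $h\in\cH_S$ put $(f\star h)(x)=\sum_zf(x,z)h(z)$. This
vanishes if $f\in\cF_{S\setminus\ell}$ for a tip $\ell$. So for $\phi\in\Delta_S$,
\[
 M(\phi\star h)=(M\phi)\star h=(\wM_S\phi)\star h .
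\]
On $X_T$ we have $(\phi\star h)(x)=\sum_a\phi(T,a)h(xa)$. The orbits of $\Aut S$
on the embeddings $a$ are the subtrees of $T$ isomorphic to $S$. By
(\ref{harm}), $\star$ therefore identifies
$\bigoplus_S(\Delta_S\otimes\cH_S)^{\Aut S}$ with the functions of $m$ replicas.
Thus $\mu(S,\rho)$ is the multiplicity of $\rho$ in $\cH_S$.

Let $\chi_S$ be the character of $\cH_S$. Taking the trace of $\pi\in\Aut S$ in
(\ref{harm}) gives
$|X_S|\,\delta_{\pi,1}=\sum_{Y\subset S,\,\pi Y=Y}\chi_Y(\pi|_Y)$, and likewise
for each $\pi$-stable subtree. M\"obius inversion over these subtrees removes
whole cycles of tips, each with a sign. It gives
$\chi_S(\pi)=\sum_J(-1)^{\mathrm{cyc}(\pi|_J)}|X_{S\setminus J}|$, summed over
the $J\subset\partial S$ outside which $\pi$ is the identity. This is
(\ref{mult}). The trace identity is rational in $p$, and so extends.
\end{proof}

Fields with a prescribed symmetry, or vanishing when two indices coincide, form
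the image of an idempotent $e\in\cA$. For $M=eMe$ one restricts each block to the
image of $\widehat e_S$, and one inverts $M$ by inverting $M+1-e$. For symmetric
off-diagonal fields with $m=2$, the path of length $k$ gives the LA block of size
$R+1$, with $\mu=n/p_k-n/p_{k-1}$ for $k\ge1$. The shapes with two tips give the
Replicon eigenvalues. As an example with $m=3$, three tips with a common parent
at level $r$, and trivial $\rho$, give $\mu=nq_r(q_r-1)(q_r-5)/(6p_r)$.

\subsection{The degenerate box sizes}

Consider the map
\[
 \Phi:\cA\to\bigoplus_S\End_{\Aut S}\Delta_S,\qquad M\mapsto(\wM_S)_S .
\]
It is bijective exactly when the $\wM_{S,\rho}$ determine $M$ and can be
prescribed arbitrarily. No further reduction is then possible.

\begin{theorem}
For complex $p_0,\dots,p_R$ the following are equivalent: $\Phi$ is bijective;
$\cA$ is semisimple; and
\[
 p_t\ne k\,p_{t+1}\qquad\text{for all }0\le t\le R\text{ and }k=0,1,\dots,2m-2 .
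\]
In particular they hold for $0<n<p_1<\dots<p_{R+1}=1$, and fail at $n=0$.
\end{theorem}

For $R=0$ and $m=d$, the algebra $\cA$ is the partition algebra $P_d(n)$. We
shall use the known fact \cite{MS,HR} that $P_d(q)$, $d\ge1$, is semisimple over
$\mathbb C$ if and only if $q\notin\{0,\dots,2d-2\}$. The reduction to Gram
matrices is the usual one for cellular algebras \cite{GL}.

\begin{proof}
By the triangular form found above, $\ker\Phi$ is a nilpotent ideal. For
embeddings $a:S\to T$ and $b:S\to U$, let $E_{a,b}(x,y)$ be the indicator of
$xa=yb$, that is, of $x^{-1}y\supset ab^{-1}$. As $(a,b)$ runs over pairs modulo
$\Aut S$, and $S$ over shapes, these form a basis of $\cA$. The matrices
$e_{a,b}=\sum_{\pi\in\Aut S}|a\pi\rangle\langle b\pi|$ form a basis of the
semisimple target. The dimensions agree, so the first two statements are
equivalent.

The function $(E_{a,b}\phi)(x,z)$ depends on $x$ only through $xa$. Hence the row
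$a'$ of the $S'$-block of $E_{a,b}$ vanishes unless $a'(S')\subset a(S)$: if a
tip $\ell$ has $a'(\ell)\notin a(S)$, the factor $1-\tau_\ell$ gives zero. So
$\Phi$ is triangular with respect to the size of $S$. Counting as for
(\ref{block}), the $S$-block of $E_{a,b}$ is $e_{a,b}\Gamma_{S,U}$, where for
$b,b':S\to U$
\[
 \Gamma_{S,U}(b,b')=
 \begin{cases}
 (-1)^{|J|}[\,U:b(S)\cup b'(S)\,]&
 \text{if }b^{-1}b'=\mathrm{id}_{S\setminus J},\ J\subset\partial S,\\
 0&\text{otherwise.}
 \end{cases}
\]
Thus $\Phi$ is bijective if and only if all $\Gamma_{S,U}$ are invertible. If
$p_t=0$, take paths $S$ and $U$ of lengths $t$ and $R+1$. Then
$\Gamma_{S,U}=p_t=0$, and all three statements fail. We may therefore assume that
every $p_t\ne0$.

Let $\gamma_{j,d}(q)$ be the matrix $\Gamma_{S,U}$ for $R=0$, $n=q$ and stars
with $j\le d$ edges, and put $\gamma_{0,0}=1$. The quoted fact says that some
$\gamma_{j,d'}(q)$ with $d'\le d$ is singular if and only if
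$q\in\{0,\dots,2d-2\}$.

In general $\Gamma_{S,U}$ is a direct sum over the restrictions of $b$ to
$S\setminus\partial S$. By (\ref{ext}), each summand is a tensor product of
matrices $\gamma_{j,d}(q_u-i)$, one for each $u\in U\setminus\partial U$, with
$d=d_U(u)-i$. Here, if $u=b(v)$ with $v\notin\partial S$, then $j$ counts the
children of $v$ that are tips and $i$ its other children. For the remaining $u$,
$i=j=0$. A singular factor forces $q_u-i\in\{0,\dots,2d-2\}$ with $i+d\le m$, and
so $q_u\in\{0,\dots,2m-2\}$. Conversely, each $\gamma_{j,d}(q_t)$ with
$1\le d\le m$ occurs as a factor. For this, let $U$ branch only at level $t$,
into $d$ branches, and let $S$ be a path of length $t$ whose end has $j$
children.
\end{proof}

\section{The Dyson equation}

At $n=0$ the blocks no longer determine the matrix, whereas the kernels with an
admissible cutoff do. We therefore write the product in terms of kernels.

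\begin{theorem}
Let $p_t\ne0$ for $t\ge c$. For $M\in\cA$ and $f\in\cF_Z$,
\begin{equation}\label{Dyson}
 K_H[Mf]=M_{Z_H,H}\,K_H[f]+
 \sum_{\substack{|H'|>|H|\\ \fr H'\subset H}}V_{H,H'}\,K_{H'}[f],
 \qquad V_{H,H'}\phi=\frac{K_H[M\phi]}{p^{H'}} .
\end{equation}
The sum has at most $2^{4m}$ terms. If $c\le1$, then $M_{Z_H,H}$ is the block
$\wM_{Z_H}$.
\end{theorem}

\begin{proof}
By (\ref{inv}) it suffices to compute $K_H[Me_{H'}\phi]$ for $\phi\in\cD_{H'}$.
Both $M\phi$ and $Me_{H'}\phi$ lie in $\cF_{Z_{H'}}$. Their kernels vanish unless
$H\subset Z_{H'}$, so we may take $Z=Z_{H'}$.

A leg $\ell\in\fr H'$ is now a tip without siblings. Define $P_\ell$ on each
component $\cD_Q$ of $\cF_Z$ to be the identity if $\ell\notin Q$, and
$(p_\ell/p_{\ell^-})\sigma_{Q_{\{\ell\}}}$ if $\ell\in Q$. For integral $p$, this
is the average over the position of $z(\ell)$. Hence the $P_\ell$ commute with
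$M$ and with each other. By (\ref{inv}),
\[
 Me_{H'}\phi=\frac1{p^{H'}}\prod_{\ell\in\fr H'}(1-P_\ell)\,M\phi .
\]
If $\ell\in H$, then $K_HP_\ell=0$, since every $Q\succeq H$ contains $\ell$ and
the image of $P_\ell$ has no such component. If $\ell\notin H$, then
$K_HP_\ell=K_H$. Indeed, for $Q\ni\ell$ the relations $Q\succeq H$ and
$Q_{\{\ell\}}\succeq H$ are then equivalent, and
$p^{Q_{\{\ell\}}}p_\ell/p_{\ell^-}=p^Q$. So $K_H[Me_{H'}\phi]$ equals
$V_{H,H'}\phi$ if $\fr H'\subset H$, and vanishes otherwise.

Since $H\subset Z_{H'}$, we have $|H|\le|H'|$. In case of equality $H'\succeq H$,
and any leg of $H'$ outside $H$ is free. The condition $\fr H'\subset H$ then
forces $H'=H$, and $V_{H,H}\phi=\nabla_HM\phi$ is the first term of
(\ref{Dyson}). Finally, each $H'$ in the sum is a subset of $H\cup Z^*$, which
has at most $4m$ elements.
\end{proof}

Let $M$ be invertible, and let $F_H$ be the kernels of the column $Z\in\cT$ of
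$G=M^{-1}$. By (\ref{RFT}), the kernel $I_H$ of that column of the unit matrix is
the indicator of the inclusion $Z_H\subset Z$ if $\partial Z\succeq H$, and is
zero otherwise. So $MG=1$ reads
\begin{equation}\label{solve}
 F_H=M_{Z_H,H}^{-1}\Big(I_H-
 \sum_{\substack{|H'|>|H|\\ \fr H'\subset H}}V_{H,H'}F_{H'}\Big).
\end{equation}
This is solved for $|H|=m,m-1,\dots,0$, and the equations within one round are
independent. For two-replica fields and $c=0$, the two rounds are the Replicon
and LA sectors of \cite{DCT}.

\section{Inversion, uniformly in $R$}

From now on
\begin{equation}\label{range}
 0\le n=p_0\le p_1\le\dots\le p_{R+1}=1 .
\end{equation}
Functions, including the elements of $\cA$, carry the supremum norm, and
operators on them carry the induced norm. The letter $C$ denotes constants that
depend on $m$ only, as do the constants in $O(\cdot)$. Put
$\kappa(M)=\max_S\|\wM_S^{-1}\|$.

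\begin{theorem}
Under (\ref{range}), for every $R$ and every $M\in\cA$ with invertible blocks,
\begin{equation}\label{main}
 C^{-1}\kappa(M)\ \le\ \|M^{-1}\|\ \le\ C\,\|M\|^m\,\kappa(M)^{m+1}.
\end{equation}
For $\|M\|\le1$, the power $\kappa^{m+1}$ cannot be replaced by any
$o(\kappa^{m+1})$ uniformly in the box sizes, even for $R=1$, $n=0$ and $p_1$
ranging over $(0,1)$.
\end{theorem}

The proof places the cutoff where $p_t$ is of order $1/\kappa$. Above it, the
inverse RFT costs a factor $\kappa$ per leg. Below it, we shall invert $M$
without transforming and lose only a constant.

\subsection{Bounds on sums and kernels}

\begin{lemma}
Let $f\in\cF_Z$. Then $\|Mf\|\le C\|M\|\|f\|$. Suppose moreover that
$u_1,\dots,u_s$ are incomparable vertices of $Z$, that each $u_i$ has exactly one
tip $\ell_i\ge u_i$, and that $f$ vanishes unless all $u_i\in\dom g$. Then
\[
 \|\tau_{u_1}\cdots\tau_{u_s}Mf\|\le C\,p_{\ell_1}\cdots p_{\ell_s}\|M\|\|f\| .
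\]
\end{lemma}

\begin{proof}
In (\ref{sum}) a tip $v$ has weight $p_v\ge0$, and the other weights are $\le0$.
The weights of the vertices $v\ge u$ add up to $p_u\ge0$. Their absolute values
therefore add up to at most
\begin{equation}\label{mass}
 2\sum_{v\in\partial W,\ v\ge u}p_v .
\end{equation}
The trees $W$ met in the product have at most $3m$ tips. So each replica sum has
absolute weight at most $6m$, which proves the first bound.

In the second bound we may assume that no $u_i$ is the root. Then $Mf$ is
evaluated where $x$ passes through none of the $z(u_i)$, while $y$ must pass
through all of them. Specify for each $i$ the first replica of $y$ that does so.
There are at most $m^s$ choices, and these replicas are distinct. Until its turn,
the branch of $W$ above $z(u_i)$ has the single tip $z(\ell_i)$. By (\ref{mass}),
that replica contributes absolute weight at most $2p_{\ell_i}$.
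\end{proof}

\begin{lemma}
Let $p_c>0$ and $f\in\cF_Z$.
\begin{itemize}
\item[(i)] If $B$ is a set of high tips, possibly empty, and $f\in\cD(Z,B)$, then
$\|K_H[f]\|\le Cp^B\|f\|$.
\item[(ii)] $\|f\|\le C\max_Hp_c^{-|H|}\|K_H[f]\|$.
\item[(iii)] $\|V_{H,H'}\|\le C\|M\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the tensor product form of section 2.2. A tip of $\Omega_\ell$ is a
pair $(v,w)$ with $v\in\partial Z$, so there are at most $m^2$ of them. Summing
by parts in the first formula of (\ref{oneleg}) gives the weights (\ref{sum}) on
$\Omega_\ell$ and one boundary term. By (\ref{mass}), this one-leg functional has
norm at most $C$.

Next, $f_{H'}=0$ unless $B\subset H'$. So $K_H[f]=0$ unless the elements of $B$
lie above distinct legs of $H$. The leg under $b\in B$ is then summed only over
the at most $m$ pairs $(b,w)$, and this functional has norm at most $2mp_b$.
Multiplying the norms gives (i).

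(ii) Each $H$ has a unique {\it core} $H_0\preceq H$ without free legs. It is
obtained by lowering each $\ell$ to the lowest high vertex $v\le\ell$ that has no
other descendant in $H$. Cores are subsets of $Z^*$, so there are at most
$2^{3m}$ of them. In $f(T,g)=\sum_{H\subset\dom g}f_H(T,g)$, group the terms by
their core. The terms with core $H_0$ run over
$\prod_{\ell\in H_0}\Omega_\ell^g$, where $\Omega_\ell^g$ is the subtree of
$\Omega_\ell$ made of the pairs $(v,g(v))$. By (\ref{oneleg}), their sum is
obtained from the kernels by applying in each leg the functional
\[
 \widehat A\ \mapsto\ \sum_{v\in\Omega_\ell^g}\frac1{p_v}
 \Big(\widehat A_v-\sum_{w\in\Omega_\ell:\,w^-=v}\widehat A_w\Big).
\]
The coefficient at the root is at most $1/p_c$. At the other vertices of
$\Omega_\ell^g$ it is $1/p_v-1/p_{v^-}\le0$, and these telescope along at most
$m$ paths. The remaining coefficients sit on an antichain of $\Omega_\ell$, so
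there are at most $m^2$ of them, each of modulus at most $1/p_c$. The functional
has norm at most $C/p_c$, and (ii) follows.

(iii) Work in $Z_{H'}$. For $\phi\in\cD_{H'}$ write
\[
 M\phi=\sum_{B\subset H'}\psi_B,\qquad
 \psi_B=\nabla_B\prod_{\ell\in H'\setminus B}\tau_\ell\,M\phi .
\]
Lemma 1 gives $\|\psi_B\|\le Cp^{H'\setminus B}\|M\|\|\phi\|$, and (i) gives
$\|K_H[\psi_B]\|\le Cp^B\|\psi_B\|$. The product cancels the denominator $p^{H'}$
in (\ref{Dyson}).
\end{proof}

\subsection{The small boxes}

\begin{lemma}
There is $\epsilon_m>0$ with the following property. Let $\|M\|\le1$,
$\kappa=\kappa(M)<\infty$ and $0<\epsilon\le\epsilon_m/\kappa$. Let $Z$ be a
shape and $H\subset\partial Z$, with $p_\ell\le\epsilon$ for all
$\ell\in\partial Z\setminus H$. Then $\|M_{Z,H}^{-1}\|\le(8m+2)^m\kappa$.
\end{lemma}

\begin{proof}
We prove the bound $(8m+2)^d\kappa$ by induction on $d=|\partial Z\setminus H|$.
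If $d=0$, or if $Z$ is the root alone, $M_{Z,H}$ is a block and its inverse has
norm at most $\kappa$.

Otherwise choose $\ell\in\partial Z\setminus H$. Let $v_1<\dots<v_N=\ell$ be the
non-root vertices $v$ for which $\ell$ is the only tip $\ge v$. For
$0\le i\le N$ put
\[
 Z_i=Z\setminus\{v_{i+1},\dots,v_N\},\qquad \pi_i=\tau^{Z_i}.
\]
By induction, the inverses of $M_{Z_0,H}$ and of all $M_{Z_j,H\cup\{v_j\}}$,
$j\ge1$, have norm at most $B=(8m+2)^{d-1}\kappa$.

Let $f\in\cD(Z,H)$ and $h=M_{Z,H}f$. Since $\cF_{Z_i}$ is a submodule,
$\pi_iM-M\pi_i=\pi_iM(1-\pi_i)$. Lemma 1, with $u_1=v_{i+1}$ when $i<N$, gives
\begin{equation}\label{comm}
 \nabla_HM\pi_if=\pi_ih+O(\epsilon\|f\|).
\end{equation}
In particular
\begin{equation}\label{zero}
 \|\pi_0f\|\le B\big(\|h\|+C\epsilon\|f\|\big).
\end{equation}

We next bound the increments of $f$ along the path. Fix $0\le i<j\le N$. Say that
a configuration of $Z_j$ {\it strays} if one of its $m$ replicas passes through
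$z(v_{i+1})$ but not through $z(v_j)$. We claim that if $\theta\in\cF_{Z_j}$ is
supported on straying configurations, then
\begin{equation}\label{stray}
 |\nabla_HM\theta|\le C\epsilon\|\theta\|
 \quad\text{at every configuration that does not stray.}
\end{equation}
Suppose that $x$ does not stray, and consider the first replica of $y$ that does.
At its turn, the vertices $z(v_{i+1}),\dots,z(v_{j-1})$ have one child each in
$W$, and it must leave $W$ at one of them. Their total absolute weight in
(\ref{sum}) is $p_{v_j}-p_{v_{i+1}}\le\epsilon$. This bounds $M\theta$. Deleting
tips in $H$ from a gluing does not affect straying, so (\ref{stray}) follows.

Put $A=M_{Z_j,H\cup\{v_j\}}$. For $\theta$ in its domain, Lemma 1 with $u_1=v_j$
gives
\begin{equation}\label{drop}
 A\theta=\nabla_HM\theta+O(\epsilon\|\theta\|).
\end{equation}
Write $A$ as a $2\times2$ block matrix, with index $1$ for the configurations
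that do not stray and index $2$ for those that do. By (\ref{stray}) and
(\ref{drop}), $\|A_{12}\|\le C\epsilon$. If $\epsilon_m$ is small, then
$B\|A_{12}\|\le1/2$, so deleting $A_{12}$ leaves a block triangular matrix whose
inverse has norm at most $2B$. A diagonal block of that inverse is $A_{11}^{-1}$.
Hence $\|A_{11}^{-1}\|\le2B$.

Let $u=(\pi_j-\pi_i)f$. Let $\psi$ equal $u$ on the configurations that do not
stray, and zero on the others. As $u$ vanishes unless
$H\cup\{v_{i+1}\}\subset\dom g$, the function $\psi$ lies in the domain of $A$.
Apply (\ref{drop}) to $\psi$, then (\ref{stray}) to $u-\psi$, then (\ref{comm}).
At the configurations that do not stray we obtain
$A_{11}\psi=(\pi_j-\pi_i)h+O(\epsilon\|f\|)$. At these configurations, therefore,
\begin{equation}\label{incr}
 |(\pi_j-\pi_i)f|\le2B\big(2\|h\|+C\epsilon\|f\|\big).
\end{equation}

Now take any configuration $(T,g)$ of $Z$. Let $k$ be the last index with
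$v_k\in\dom g$, or $k=0$ if there is none. Then $f(T,g)=\pi_kf(T,g)$. Cut the
interval $[0,k]$ at the indices $0<i<k$ for which $g(v_i)$ has more than one
child in $T$. Since $T$ has at most $m$ tips, there are at most $m$ pieces. For
each piece $[i,j]$, the configuration $(T,g|_{Z_j})$ does not stray. Adding
(\ref{zero}) and the bounds (\ref{incr}) for the pieces gives
\[
 \|f\|\le(4m+1)B\|h\|+CB\epsilon\|f\| .
\]
As $B\epsilon\le(8m+2)^m\epsilon_m$, we can choose $\epsilon_m$ so that
$CB\epsilon\le1/2$. Then $\|f\|\le(8m+2)B\|h\|$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem 4}

Lemma 1 gives $\|\wM_S\|\le C\|M\|$. Applied to $M^{-1}$, this is the lower bound
in (\ref{main}). For the upper bound, scale so that $\|M\|=1$. Then
$\kappa\ge1/C$. Decreasing $\epsilon_m$ if necessary, we have
$\epsilon=\epsilon_m/\kappa<1$. Let $c$ be the first level with $p_c>\epsilon$.

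Every tip of $Z_H$ outside $H$ is low. So Lemma 3 gives
$\|M_{Z_H,H}^{-1}\|\le C\kappa$. In (\ref{solve}) we have $\|I_H\|\le1$, and the
sum contains at most $2^{4m}$ operators, each bounded by Lemma 2(iii). Descending
induction on $|H|$ gives
\[
 \|F_H\|\le C\kappa^{\,m+1-|H|}.
\]
By Lemma 2(ii), every column of $M^{-1}$ has norm at most
$C\max_H\epsilon^{-|H|}\kappa^{m+1-|H|}\le C\kappa^{m+1}$.

For optimality take $R=1$ and, at first, $p_0=p_1=0$. Let $T$ describe $m$
replicas in distinct boxes of level $1$. Let $J_i(x,y)$ be the indicator that
$x,y\in X_T$, that $x_j=y_j$ for $j\ne i$, and that $x_i,y_i$ share a box of
level $1$. The $J_i$ commute, and $J_i^2=p_1J_i=0$.

All blocks of $J_i$ vanish. To see this, let $\phi$ be the basis vector $(T,b)$
of $\Delta_S$. If the tip $i$ is not in $b(S)$, then $J_i\phi=p_1\phi=0$. If it
equals $b(\ell)$, then $J_i\phi\in\cF_{S\setminus\ell}$. The other basis vectors
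are killed by $J_i$. So for $0<\lambda\le1$ the matrix $M=\lambda-\sum_iJ_i$ has
$\|M\|\le m+1$ and $\kappa(M)=1/\lambda$, while
\[
 M^{-1}=\sum_{k=0}^m\lambda^{-k-1}\Big(\sum_iJ_i\Big)^k .
\]
Take $x,y\in X_T$ with $x_i\neq y_i$ in the same box for every $i$. Only $k=m$
contributes, and the entry is $m!\,\lambda^{-m-1}$. For fixed $\lambda$, both
$\kappa(M)$ and $M^{-1}$ are continuous in $p_1$ at $0$. Letting $\lambda\to0$
with $p_1>0$ small enough, and dividing $M$ by $m+1$, proves the last
assertion.\qed

\subsection{The Parisi limit $R=\infty$}

Fix $n\in[0,1)$, and let $\cA_P$ be the algebra attached to a subdivision
$P=\{n=p_0<\dots<p_{R+1}=1\}$. If $P\subset P'$, forgetting the extra levels maps
the configurations for $P'$ onto those for $P$. Pulling back functions gives an
isometry $\cA_P\to\cA_{P'}$. It preserves the product and the unit, because for
integral box sizes it is an inclusion of matrix algebras. Let $\cA^\infty$ be the
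completion of $\bigcup_P\cA_P$. By Lemma 1 the product extends to it. When the
overlap $t$ is read as the interval $[p_t,p_{t+1})$, the elements of $\cA^\infty$
are the uniform limits of step functions of the overlaps. They include all
matrices that, for each pattern of coinciding replicas, are continuous in the
overlaps on $[n,1]$.

The blocks pass to the limit in the same way. Given a shape $S$ for $P$, define a
shape $S'$ for $P'$ by inserting, above each vertex that has children, one chain
of vertices at the new levels. The end of the chain carries all the children.
This is consistent under successive refinements and leaves the tips unchanged.
Pullback $\cF_S\to\cF_{S'}$ commutes with $\cA_P$ and with $\nabla_{\partial S}$,
so it intertwines the blocks on $\Delta_S$ and $\Delta_{S'}$. It is isometric
there, since the same construction lifts every $(T,a)$. Let $\Delta_S^\infty$ be
the completion of $\bigcup_{P'}\Delta_{S'}$. By continuity each $M\in\cA^\infty$
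acts on it by an operator $\wM_S$ with $\|\wM_S\|\le C\|M\|$. Let $\kappa(M)$ be
the supremum of $\|\wM_S^{-1}\|$ over all $P$ and $S$, taken to be infinite if
some block is not invertible.

\begin{theorem}
An element $M\in\cA^\infty$ is invertible if and only if $\kappa(M)<\infty$, and
(\ref{main}) then holds. In that case, if $M_\nu\in\cA_{P_\nu}$ tends to $M$, then
for large $\nu$ the matrix $M_\nu$ is invertible in $\cA_{P_\nu}$ and
\[
 \|M_\nu^{-1}-M^{-1}\|\le C\,\|M\|^{2m}\kappa(M)^{2m+2}\,\|M_\nu-M\| .
\]
\end{theorem}

\begin{proof}
If $M$ is invertible, the blocks of $M^{-1}$ invert those of $M$, so
$\kappa(M)\le C\|M^{-1}\|$. Conversely let $\kappa=\kappa(M)<\infty$ and
$M_\nu\to M$. For a shape $S$ for $P_\nu$ and
$\phi\in\Delta_S\subset\Delta_S^\infty$,
\[
 \|(\widehat{M_\nu})_S\,\phi\|\ge\big(\kappa^{-1}-C\|M_\nu-M\|\big)\|\phi\| .
\]
For large $\nu$ the finite blocks of $M_\nu$ therefore have inverses of norm at
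most $2\kappa$. Theorem 4 gives $\|M_\nu^{-1}\|\le C\|M\|^m\kappa^{m+1}$. The
identity $M_\nu^{-1}-M_{\nu'}^{-1}=M_\nu^{-1}(M_{\nu'}-M_\nu)M_{\nu'}^{-1}$ shows
that the inverses form a Cauchy sequence. Its limit is $M^{-1}$, and both bounds
follow.
\end{proof}

\section{Conclusion}

To invert an ultrametric matrix with $2m$ replica indices, when
$p_1\cdots p_R\neq0$ and $n$ is arbitrary, take $c=1$ and proceed as follows.
\begin{itemize}
\item[(i)] Form the blocks (\ref{block}). The inverse exists exactly when they
are all invertible.
\item[(ii)] Solve (\ref{solve}) for the kernels of the inverse, in decreasing
order of the number of legs.
\item[(iii)] Recover the entries from (\ref{inv}).
\end{itemize}
No step divides by $n$ or by a difference $p_t-kp_{t+1}$. In the range
(\ref{range}) the result obeys (\ref{main}), however many steps of symmetry
breaking are used.

Two matters are not settled here. The quantity $\kappa$ is an operator norm,
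which need not be controlled by the eigenvalues alone, and it has to be estimated
in each model. Also, we have treated products of matrices, and we do not give
closed Feynman rules in resolution space for arbitrary contractions of vertices.

\end{document}
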